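# THE EXACT RANGE OF EXPONENTS FOR THE EQUIVALENCE OF WEAK AND STRONG LOCAL SOLUTIONS IN STATE-CONSTRAINED ELLIPTIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking problems for semilinear elliptic equations in dimension $n=2$ or $3$, with pointwise state constraints, no control constraints, a Tikhonov term and an $L^1$ term. Casas and Tröltzsch showed that local solutions in the sense of $L^p$, $p\le2$, are strong local solutions. We prove that this remains true for $p<3$ if $n=3$, for $p<\infty$ if $n=2$, and for every finite $p$ such that the source term of the equation belongs to $L^p$. These conditions are sharp. For $n=3$, $3\le p\le\infty$, and for $n=2$, $p=\infty$, we construct a problem for the Laplacian with a strict $L^p$ local solution that is not an $L^q$ local solution for any $q<p$. Its source is in weak $L^p$ if $p$ is finite and vanishes otherwise. For $n=3$, $p=\infty$, all data are smooth. Finally, for a three-dimensional operator whose coefficients are discontinuous at one point, and an unbounded source, we show that even quadratic growth in an $L^3$ neighborhood does not imply local optimality in $L^2$.

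*2020 Mathematics Subject Classification.* Primary: 49K20; Secondary: 35J61.

*Key words and phrases.* Optimal control, state constraints, sparse controls, strong local solutions, two-norm discrepancy.

## 1. Introduction.

We compare the notions of local solution for the control problem

$$\text{(P)}\qquad \min_{u\in\mathcal U_{ad}}J(u)=\frac12\|y_u-y_d\|_2^2+\frac\nu2\|u\|_2^2+\kappa\|u\|_1,$$

$$\mathcal U_{ad}=\{u\in L^2(\Omega):|y_u|\le\gamma\text{ in }\bar\Omega\}.$$

Here $\|\cdot\|_p$ is the norm of $L^p(\Omega)$, the numbers $\nu,\kappa,\gamma$ are positive, $y_d\in L^2(\Omega)$, and the state $y_u$ solves

$$Ay+a(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{1.1}$$

Our standing hypotheses are those of Casas and Tröltzsch [5]. The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded and Lipschitz. The operator $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic with bounded measurable coefficients. The Carathéodory function $a$ is $C^2$ in $y$, and

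$$a(\cdot,0)\in L^2(\Omega),\qquad a_y\ge0,\qquad |a_y|+|a_{yy}|\le C_M\ \text{ for }|y|\le M.\tag{1.2}$$

Moreover, $a_{yy}(x,\cdot)$ is uniformly continuous on bounded intervals, uniformly in $x$. We call $a(\cdot,0)$ the source, and we put

$$p^*=3\ \text{ if }n=3,\qquad p^*=\infty\ \text{ if }n=2.$$

A control can be locally optimal among the controls close to it in $L^p(\Omega)$, or among those whose states are uniformly close to its state. The second notion, that of a strong local solution, was studied for elliptic equations by Bayen, Bonnans and Silva [1]. For (P), the two notions agree if $1\le p\le2$, and so do the corresponding quadratic growth conditions [5, Theorem 4.2 and Corollary 4.5].

One might expect the restriction on $p$ to be unnecessary. Indeed, $L^2$ local solutions are bounded when the source is bounded; see [4] and [5, Theorem 3.8], and [6] for problems without state constraints. Since the work of Brezis and Nirenberg [2], regularity of minimizers has been a standard way to identify local minima in different topologies. We show that under state constraints this principle has an exact limit.

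After the preliminaries of §2, we prove in §3 that both equivalences hold if $p<p^*$, or if $p<\infty$ and $a(\cdot,0)\in L^p(\Omega)$. The argument follows the strategy of [2] and uses an estimate for the tails of the adjoint state.

Our main construction is in §4. For every $p\in[p^*,\infty]$ we obtain a strict $L^p$ local solution that is not an $L^q$ local solution for any $q<p$. Thus, in dimension three, the exponents $p<3$ all give the same notion, while the exponents $p\ge3$ give pairwise different notions. The operator is the Laplacian in a ball and the state constraint is active at two points. For finite $p$ the source belongs to weak $L^p$, so the hypothesis of §3 is missed only by a logarithm. For $p=\infty$ the source is zero, and if $n=3$ all data can be taken smooth.

The examples of §4 rely on a degenerate second derivative. In §5 we show that quadratic growth does not restore the equivalence at the endpoint $n=p=3$. That example uses discontinuous coefficients and an unbounded source. Outside the range of §3, we make no claim about the transfer of quadratic growth for regular data or in the plane.

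## 2. Preliminary results.

The letters $C,c$ denote positive constants that may change from line to line.

**Definition 2.1.** A control $\bar u\in\mathcal U_{ad}$ with state $\bar y$ is an *$L^p$-weak local solution* if $J(\bar u)\le J(u)$ for all $u\in\mathcal U_{ad}$ with $\|u-\bar u\|_p$ small enough. It is a *strong local solution* if this holds whenever $\|y_u-\bar y\|_\infty$ is small enough. It is *strict* if the inequality is strict for $u\ne\bar u$.

Let $0\le a_0\in L^\infty(\Omega)$ and $q>n/2$. By [12], the solution $z\in H_0^1(\Omega)$ of $Az+a_0z=v$ satisfies

$$\|z\|_\infty\le C_q\|v\|_q,\tag{2.1}$$

with $C_q$ independent of $a_0$, and $v\mapsto z$ is compact from $L^q(\Omega)$ to $C_0(\Omega)$. The same is true for the adjoint operator $A^*$.

For a measure $\mu\in M(\Omega)$ with total variation $\|\mu\|$, the equation $A^*\psi+a_0\psi=\mu$ is understood by transposition: $\int\psi(Az+a_0z)\,dx=\int z\,d\mu$ for all $z\in H^1_0(\Omega)$ with $Az\in L^2(\Omega)$. By duality,

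$$\|\psi\|_q\le C_q\|\mu\|\qquad\text{for }q<p^*,\tag{2.2}$$

and weak-$*$ convergence of the measures implies $L^2$ convergence of the solutions.

The map $u\mapsto y_u$ from $L^2(\Omega)$ to $C_0(\Omega)$ is of class $C^2$ and sends weakly convergent sequences to convergent ones [5, Theorems 2.1 and 2.3]. Its derivative $z_v$ in the direction $v$ solves $Az_v+a_y(x,y_u)z_v=v$. By (2.1), the map is globally Lipschitz.

**Lemma 2.2.** *Let $2\le p<\infty$ and $F\in C^1(L^2(\Omega))$. If $u$ is an $L^p$-weak local minimizer of $F+\kappa\|\cdot\|_1$ in $\mathcal U_{ad}$, there exist $\mu\in M(\Omega)$ and $\lambda\in L^\infty(\Omega)$ such that*

$$\int y_u\,d\mu=\gamma\|\mu\|,\qquad|\lambda|\le1,\qquad\lambda u=|u|,\tag{2.3}$$

*and $F'(u)v+\kappa\int\lambda v\,dx+\int z_v\,d\mu=0$ for all $v\in L^2(\Omega)$.*

*Proof.* We apply the multiplier rule [5, Theorem 3.2] to increments in $L^p(\Omega)$. It gives (2.3), and the identity for $v\in L^p(\Omega)$, provided that $\|y_u+z_v\|_\infty<\gamma$ for some $v\in L^p(\Omega)$. As in [5, Theorem 3.3], the direction $v=-Ay_u-a_y(x,y_u)y_u\in L^2(\Omega)$ gives $y_u+z_v=0$. The density of $L^p(\Omega)$ in $L^2(\Omega)$ supplies the required direction and extends the identity to $L^2(\Omega)$. □

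For the functional $J$, the conclusion consists of (2.3) and

$$A^*\bar\varphi+a_y(x,\bar y)\bar\varphi=\bar y-y_d+\bar\mu,\qquad\bar\varphi+\nu\bar u+\kappa\bar\lambda=0.\tag{2.4}$$

We call a feasible control satisfying these conditions *stationary*. The conditions involving $\bar\lambda$ amount to

$$\nu\bar u=-T(\bar\varphi),\qquad T(s)=\operatorname{sign}(s)(|s|-\kappa)_+.$$

**Lemma 2.3.** *Let $\bar u$ be stationary, $u\in\mathcal U_{ad}$, $h=u-\bar u$ and $z=y_u-\bar y$. Then*

$$J(u)-J(\bar u)=\frac\nu2\|h\|_2^2+\frac12\|z\|_2^2-\int\bar\varphi R\,dx-\int z\,d\bar\mu+\Theta(u),\tag{2.5}$$

*where $R=a(x,y_u)-a(x,\bar y)-a_y(x,\bar y)z$ and $\Theta(u)=\kappa\int(|u|-\bar\lambda u)\,dx$. Both $-\int z\,d\bar\mu$ and the integrand of $\Theta(u)$ are nonnegative.*

*Proof.* Since $Az+a_y(x,\bar y)z=h-R$, the adjoint equation gives

$$\int(\bar y-y_d)z\,dx=\int\bar\varphi(h-R)\,dx-\int z\,d\bar\mu.$$

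Expand the squares in $J$, insert this identity, and use $\bar\varphi+\nu\bar u=-\kappa\bar\lambda$ and $\bar\lambda\bar u=|\bar u|$. The signs follow from (2.3). □

## 3. Equivalence of local solutions.

We first estimate the potential of a multiplier. The proof uses the idea behind Kato's inequality [9].

**Lemma 3.1.** *Let $y\in H^1_0(\Omega)$ satisfy $Ay\in L^2(\Omega)$ and $|y|\le\gamma$. Suppose that $\int y\,d\mu=\gamma\|\mu\|$ and $A^*\psi=\mu$, and set $\omega=Ay+\psi$. Then, for $2\le p<\infty$ and $K\ge0$,*

$$\int(|\psi|-K)_+^p\,dx\le\int(|\omega|-K)_+^p\,dx.$$

*Proof.* The measures $\mu^\pm$ are supported in the compact sets $\{y=\pm\gamma\}$. Let $\rho_\varepsilon$ be a nonnegative mollifier and let $A^*\psi_\varepsilon=\mu*\rho_\varepsilon$. For $k\ge0$ and $\eta>0$, test this equation with $(\gamma-y)H(\psi_\varepsilon)$, where $H(s)=\min\{1,(s-k)_+/\eta\}$. The term containing $H'$ is nonnegative. Dropping it and letting $\eta\to0$, we get

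$$-\int Ay\,(\psi_\varepsilon-k)_+\,dx\le\int(\gamma-y)(\mu^+*\rho_\varepsilon)\,dx.$$

The right-hand side tends to zero with $\varepsilon$. Hence $\int(\omega-\psi)(\psi-k)_+\,dx\ge0$, which implies $\|(\psi-k)_+\|_2\le\|(\omega-k)_+\|_2$. The same argument for $(-y,-\mu)$ completes the case $p=2$.

For $p>2$, multiply the inequality with exponent $2$ and level $k$ by $(k-K)^{p-3}$, and integrate over $k>K$. □

**Theorem 3.2.** *Let $1\le p<\infty$, and assume that $p<p^*$ or that $a(\cdot,0)\in L^p(\Omega)$. Let $\bar u\in\mathcal U_{ad}$ and $0\le\delta<\nu$. The inequality*

$$J(\bar u)+\frac\delta2\|u-\bar u\|_2^2\le J(u)\tag{3.1}$$

*holds for all feasible $u$ with $\|u-\bar u\|_p$ small enough if and only if it holds for all feasible $u$ with $\|y_u-\bar y\|_\infty$ small enough. In particular, $L^p$-weak and strong local solutions coincide.*

*Proof.* For $p\le2$ this is the result of [5] quoted in the introduction. Let $p>2$. The "if" part follows from the Lipschitz continuity of $u\mapsto y_u$. Suppose, then, that (3.1) holds in an $L^p$ neighborhood but in no neighborhood of the state. By Lemma 2.2, $\bar u$ is stationary.

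*Step 1. Penalization.* Define

$$J_k(u)=J(u)-\frac\delta2\|u-\bar u\|_2^2+C_\gamma\int|\bar\varphi|\Big(|y_u-\bar y|-\frac1k\Big)_+^2dx.$$

By assumption, $\inf_{\mathcal U_{ad}}J_k<J(\bar u)$. In (2.5) we have $|R|\le\frac12C_\gamma z^2\le C_\gamma(|z|-1/k)_+^2+C_\gamma k^{-2}$. Therefore

$$J_k(u)-J(\bar u)\ge\frac{\nu-\delta}2\|u-\bar u\|_2^2-Ck^{-2}\qquad\forall u\in\mathcal U_{ad}.$$

Since $J_k$ is weakly lower semicontinuous, it has a minimizer $u_k$ in $\mathcal U_{ad}$, with state $y_k$. This control violates (3.1), and $u_k\to\bar u$ in $L^2(\Omega)$. We will reach a contradiction by proving convergence in $L^p(\Omega)$.

*Step 2. Estimates for the multipliers.* Lemma 2.2 yields $\mu_k$ and $\lambda_k$ satisfying (2.3), and

$$A^*\varphi_k+a_y(x,y_k)\varphi_k=g_k+\mu_k,\qquad\varphi_k+(\nu-\delta)u_k+\delta\bar u+\kappa\lambda_k=0,$$

where $|g_k|\le|y_k-y_d|+4\gamma C_\gamma|\bar\varphi|$. Thus $g_k$ and $\varphi_k$ are bounded in $L^2(\Omega)$. Let $A^*\psi_k=\mu_k/(\nu-\delta)$. By (2.1), $\varphi_k-(\nu-\delta)\psi_k$ is bounded in $L^\infty(\Omega)$. Using the state equation, we obtain

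$$|u_k+\psi_k|\le C(1+\delta|\bar u|),\qquad|Ay_k+\psi_k|\le C(1+\delta|\bar u|)+|a(\cdot,0)|.\tag{3.2}$$

Moreover, $\gamma\|\mu_k\|=(\nu-\delta)\int\psi_kAy_k\,dx\le C$. The same estimates hold for $\bar u$ and its multiplier, with $\delta=0$.

*Step 3. Convergence.* If $p<p^*$, choose $q\in(p,p^*)$. From (2.2) and (3.2) we get first $\bar u\in L^q(\Omega)$, and then a bound for $u_k$ in $L^q(\Omega)$. Interpolation gives $u_k\to\bar u$ in $L^p(\Omega)$.

If $a(\cdot,0)\in L^p(\Omega)$, Lemma 3.1 and (3.2) give first $\bar u\in L^p(\Omega)$. The functions $Ay_k+\psi_k$ then have a common majorant in $L^p(\Omega)$. By Lemma 3.1 the functions $|\psi_k|^p$ are uniformly integrable, and hence so are $|u_k-\bar u|^p$. Vitali's theorem concludes the proof. □

## 4. Counterexamples for the Laplace operator.

**Theorem 4.1.** *Let $\Omega$ be the unit ball, $A=-\Delta$, $\kappa>0$ and $p^*\le p\le\infty$. There exist $\nu,\gamma>0$, a Lipschitz target $y_d$, a function $a$ satisfying the standing hypotheses, and a Lipschitz control $\bar u$ that is a strict $L^p$-weak local solution of* (P) *but is not an $L^q$-weak local solution for any $q<p$. The state constraint is active at exactly two points $\pm\xi$. In addition, the following can be achieved.*

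1. *If $p<\infty$, then $|a(x,0)|\le C|x-\xi|^{-3/p}$.*
2. *If $p=\infty$, then $a(\cdot,0)=0$, $a\in C^2(\bar\Omega\times\mathbb R)$, and $y_d$ is a polynomial.*
3. *If $p=\infty$ and $n=3$, then also $a\in C^\infty(\bar\Omega\times\mathbb R)$, and there are $c,\varepsilon>0$ such that*

$$J(u)\ge J(\bar u)+c\,\frac{\|u-\bar u\|_2^3}{\|u-\bar u\|_\infty}\qquad\forall u\in\mathcal U_{ad}:\ 0<\|u-\bar u\|_\infty\le\varepsilon.\tag{4.1}$$

We will construct a stationary control with zero multiplier whose second variation degenerates in a direction $v_0$ with a pole at $\xi$. Every nearby control of lower cost has to follow $v_0$ closely, and this keeps it away from $\bar u$ in $L^p(\Omega)$.

Three lemmas prepare the proof. Put $L=-\Delta+I$, let $G$ be its inverse with zero boundary values, and let $g_\eta>0$ be the Green function with pole $\eta$. Recall that $G$ maps $L^2(\Omega)$ boundedly into $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$.

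**Lemma 4.2.** *There exist $\nu>0$, a polynomial $y_d$, and odd functions $\bar y\in C^2(\bar\Omega)$ and $\bar\varphi\in C^1(\bar\Omega)$ such that*

$$\bar y=G\bar u,\qquad\bar\varphi=G(\bar y-y_d),\qquad\nu\bar u=-T(\bar\varphi),\tag{4.2}$$

*and, with $\Omega_\kappa=\{|\bar\varphi|>\kappa\}$, the following hold.*

1. *$\bar y$ attains its maximum at a single point $\xi$. There, $D^2\bar y$ is negative definite and $\bar\varphi<-\kappa$.*
2. *$\nabla\bar\varphi\ne0$ on $\{|\bar\varphi|=\kappa\}$.*
3. *$\nu\int_{\Omega_\kappa}g_\xi g_{-\xi}\,dx>\|g_\xi\|_2^2$.*

*Proof.* Take an odd $\varphi\in C_c^\infty(\Omega)$ such that $\kappa$ is a regular value and $\max\varphi>\kappa$. The function $Y=-GT(\varphi)\in C^2(\bar\Omega)$ is odd and nonzero. At a maximum point $\xi$ we have $LY(\xi)>0$, hence $\varphi(\xi)<-\kappa$.

Choose a smooth odd function $\zeta$, supported in small balls around $\pm\xi$, with a unique nondegenerate maximum at $\xi$. Replace $(Y,\varphi)$ by $(Y+\varepsilon\zeta,\varphi-\varepsilon L\zeta)$. For small $\varepsilon>0$, the relation $LY=-T(\varphi)$ persists, and 1 and 2 hold. Now choose $\nu$ so large that 3 holds. Then $\bar y=Y/\nu$ and $\bar\varphi=\varphi$ solve (4.2) for the continuous odd target $y_d=\bar y-L\varphi$.

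System (4.2) characterizes the minimizer of the strongly convex functional $\frac12\|Gu-y_d\|_2^2+\frac\nu2\|u\|_2^2+\kappa\|u\|_1$. Hence $\bar u\in L^2(\Omega)$ depends continuously on $y_d\in C(\bar\Omega)$. By elliptic regularity [8], so do, in turn, $\bar\varphi\in C^1(\bar\Omega)$, $\bar u\in C^{0,1/2}(\bar\Omega)$ and $\bar y\in C^2(\bar\Omega)$. Properties 1–3 are stable under such perturbations. We may therefore replace $y_d$ by a nearby odd polynomial. The solution is still odd, by uniqueness. □

We set $\gamma=\bar y(\xi)$. In $\Omega_\kappa$, (4.2) is a linear elliptic system with smooth data, so $\bar y$ and $\bar\varphi$ are smooth there. Property 2 implies

$$\big|\{x:\big||\bar\varphi(x)|-\kappa\big|\le s\}\big|\le Cs\qquad\forall s>0.\tag{4.3}$$

Fix a ball $B^+\Subset\Omega_\kappa$ centered at $\xi$ in which $\bar y>\gamma/2$ and $D^2\bar y\le-cI$. Let $B^-=B_\rho(-\xi)$ have a smaller radius, and take $0\le W\in C_c^\infty(B^-)$ with $\int W\,dx=1$. Define

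$$H=\{v\in L^2(\Omega):v=0\text{ outside }\Omega_\kappa\},$$

$$Q_0(v)=\nu\|v\|_2^2+\|Gv\|_2^2,\qquad Q(v)=Q_0(v)-\sigma\int W(Gv)^2\,dx.$$

We use the same letters for the associated bilinear forms.

**Lemma 4.3.** *If $\rho$ is small, there exist $\sigma,m>0$ and $v_0\in H$ such that, with $z_0=Gv_0$,*

$$z_0(\xi)=0,\qquad z_0(-\xi)=1,\qquad\tfrac23\le z_0\le\tfrac32\ \text{ in }B^-,\tag{4.4}$$

$$Q(v_0,v)=-m\,Gv(\xi)\qquad\forall v\in H,\tag{4.5}$$

$$Q(v)\ge\tfrac\nu2\|v\|_2^2\qquad\forall v\in L^2(\Omega)\text{ with }Gv(-\xi)=0.\tag{4.6}$$

*Proof.* Let $e_\pm\in H$ represent the functionals $v\mapsto Gv(\pm\xi)$ in the scalar product $Q_0$. They are linearly independent because both poles lie in $\Omega_\kappa$. On $H$, the form $Q_0$ is given by an operator $\nu I+\Pi$ with $0\le\Pi\le I$. Its inverse differs from $\nu^{-1}I$ by at most $\nu^{-2}$ in norm. Therefore

$$Q_0(e_+,e_-)\ge\nu^{-1}\int_{\Omega_\kappa}g_\xi g_{-\xi}\,dx-\nu^{-2}\|g_\xi\|_2^2>0.$$

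Let $v_\rho$ maximize $\int W(Gv)^2dx$ over the elements $v\in H$ with $Q_0(v)=1$ and $Gv(\xi)=0$. Choose its sign so that $Gv_\rho(-\xi)\ge0$, and let $1/\sigma$ be the maximum.

As $\rho\to0$, the form $\int W(Gv)^2dx$ converges in norm to $Q_0(e_-,v)^2$. Hence $\sigma\to\ell^{-2}$ and $Gv_\rho(-\xi)\to\ell$, where $\ell>0$ is the $Q_0$-distance from $e_-$ to $\mathbb Re_+$. The Lagrange rule gives $Q(v_\rho,v)=-m_\rho Gv(\xi)$ on $H$. Taking $v=e_+$, we find

$$m_\rho Q_0(e_+)=\sigma\int W\,Gv_\rho\,Ge_+\,dx\longrightarrow\ell^{-1}Q_0(e_+,e_-)>0.$$

Thus $v_0=v_\rho/Gv_\rho(-\xi)$ satisfies (4.4) and (4.5) for small $\rho$. Finally, $Gv(-\xi)=0$ implies $\int W(Gv)^2dx\le C\rho\|v\|_2^2$, which gives (4.6). □

We fix such a $\rho$ and put $\psi_0=G(z_0-\sigma Wz_0)+mg_\xi$. Then (4.5) means that $\nu v_0=-\psi_0$ in $\Omega_\kappa$. Consequently $Q(v_0)=0$,

$$Q(v_0,v)=-m\,Gv(\xi)+\int_{\Omega\setminus\Omega_\kappa}\psi_0v\,dx\qquad\forall v\in L^2(\Omega),\tag{4.7}$$

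and

$$v_0+\frac m\nu g_\xi\in L^\infty(\Omega),\qquad|z_0(x)|\le C|x-\xi|.\tag{4.8}$$

For $n=2$, the last estimate holds because $z_0\in C^1$. For $n=3$, it holds because $z_0-\frac m{8\pi\nu}|x-\xi|$ has a bounded Laplacian near $\xi$.

We now define the state equation. If $p=\infty$, set $f=0$. If $p<\infty$, subtract from both $\bar y$ and $y_d$ the function $\zeta(x)|x-\xi|^{2-3/p}$, where $0\le\zeta\in C_c^\infty(B^+)$ is small and $\zeta(\xi)>0$. Keep the names $\bar y$ and $y_d$, and set $f=L(\zeta|x-\xi|^{2-3/p})$. In both cases $L\bar y+f=\bar u$, we have $|\bar y|<\gamma$ outside $\{\pm\xi\}$, and

$$|f(x)|\le C|x-\xi|^{-3/p},\qquad\gamma-\bar y(x)\ge c|x-\xi|^{2-3/p}\ \text{ in }B^+.\tag{4.9}$$

Let $b\in C^2(\mathbb R)$ satisfy $|b^{(j)}(s)|\le K|s|^{3-j}$ for $j=0,1,2$. Take $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Set

$$a(x,y)=y+f(x)+\frac{W(x)}{\bar\varphi(x)}N(y-\bar y(x)),\qquad N(s)=\chi\Big(\frac s{s_0}\Big)\Big(\frac\sigma2s^2+b(s)\Big).$$

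For $s_0=s_0(K)$ small, we have $|N(s)|\le Cs^2$ and $|N'(s)|\le C|s|$ with $C$ independent of $b$, and also $a_y\ge0$ and $a(\cdot,0)=f$. The standing hypotheses hold. Since $N(0)=N'(0)=0$, the control $\bar u$ is stationary with $\bar\mu=0$.

Every control can be written uniquely as

$$u_v=\bar u+h,\qquad h=v+\frac W{\bar\varphi}N(z),\qquad z=Gv,\qquad v\in L^2(\Omega),$$

and its state is $\bar y+z$. The map $v\mapsto u_v$ is a homeomorphism of $L^2(\Omega)$. Since $\|z\|_\infty\le C\min\{\|v\|_2,\|h\|_2\}$, the norms $\|h\|_q$ and $\|v\|_q$ are comparable for $2\le q\le\infty$.

We call $v$ *feasible* if $|\bar y+Gv|\le\gamma$, a condition that does not involve $b$. We write $E(v)=J(u_v)-J(\bar u)$.

**Lemma 4.4.** *There exist $c_1,C_1>0$ independent of $b$, and $\varepsilon_0>0$ depending on $b$ only through $K$, with the following properties.*

1. *If $v$ is feasible and $\|v\|_2\le\varepsilon_0$, then $t=Gv(-\xi)\ge0$ and*

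$$E(v)\ge c_1\|v-tv_0\|_2^2-C_1t^3-\int Wb(Gv)\,dx.\tag{4.10}$$

2. *For $0<t\le\varepsilon_0$ there is a feasible $v_t$, independent of $b$, such that*

$$\|v_t-tv_0\|_2\le C_1t^{3/2},\qquad E(v_t)\le C_1t^3-\int Wb(Gv_t)\,dx.\tag{4.11}$$

*Proof.* For small $v$, identity (2.5) becomes

$$E(v)=\tfrac12Q(v)+\Theta(u_v)-\int Wb(Gv)\,dx+O(\|v\|_2^3),\tag{4.12}$$

with a constant independent of $b$.

*Proof of 1.* Feasibility gives $t\ge0$ and $Gv(\xi)\le0$. Put $v'=v-tv_0$. Then $Gv'(-\xi)=0$ and $Gv'(\xi)\le0$. Outside $\Omega_\kappa$ we have $u_v=v'$ and $\kappa\bar\lambda=-\bar\varphi$, and $\psi_0$ is bounded there. By (4.6) and (4.7), followed by Young's inequality and (4.3),

$$\tfrac12Q(v)+\Theta(u_v)\ge\frac\nu4\|v'\|_2^2+\int_{\Omega\setminus\Omega_\kappa}(\kappa-|\bar\varphi|-Ct)|v'|\,dx\ge\frac\nu8\|v'\|_2^2-Ct^3.$$

The remainder in (4.12) is at most $Ct^3+C\varepsilon_0\|v'\|_2^2$. This proves (4.10).

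*Proof of 2.* Let $C_0=1+\|v_0\|_{L^\infty(\Omega\setminus B^+)}$ and $S_t=\{0<|\bar u|<C_0t\}$. By (4.3), $|S_t|\le Ct$. For small $t$ this set does not meet $B^+\cup B^-$. Define

$$v_t=tv_0+v',\qquad v'=-tv_0\mathbf 1_{S_t}-C_2t^2\mathbf 1_{B^+}\in H.$$

Then $\|v'\|_2^2\le Ct^3$ and $|Gv'(\xi)|\le Ct^2$, so (4.5) gives $Q(v_t)\le Ct^3$.

In the concentric ball $\frac12B^+$, estimate (4.8) yields

$$Gv_t(x)\le Ct|x-\xi|+Ct^2-cC_2t^2,$$

with $C,c$ independent of $C_2$. By (4.9), this is at most $\gamma-\bar y(x)$ once $C_2$ is fixed large enough. In $B^-$ we have $Gv_t>0$, and outside these two balls $|\bar y|\le\gamma-c$. Hence $v_t$ is feasible for small $t$.

It remains to bound $\Theta$. Outside $B^+$ we have $|h|\le|\bar u|$, so the integrand of $\Theta$ vanishes. In $B^+$ we have $\bar u\ge c$ and $|h|\le Ct|x-\xi|^{-n/3}$. Therefore

$$\Theta(u_{v_t})\le2\kappa\int_{B^+\cap\{|h|\ge c\}}|h|\,dx\le Ct^3.$$

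Now (4.11) follows from (4.12). □

*Proof of Theorem 4.1.* The source $f$ belongs to $L^q(\Omega)$ for all $q<p$. By Theorem 3.2, it suffices to choose $b$ so that $\bar u$ is a strict $L^p$-weak local solution and is not an $L^2$-weak local solution.

*The case $n=3$, $p=\infty$.* Take $b(s)=16C_1s^3$, so that $a$ is smooth. For small $t$ we have $Gv_t\ge t/2$ in $B^-$, and (4.11) gives $E(v_t)\le-C_1t^3$. Thus $\bar u$ is not an $L^2$-weak local solution.

Now let $v\neq0$ be feasible, with $\epsilon=\|v\|_\infty$ small, and let $t=Gv(-\xi)\le\epsilon$. By (4.8), $t|v_0|\ge2\epsilon$ in a ball of radius $ct/\epsilon$ around $\xi$. Hence $\|v-tv_0\|_2^2\ge ct^3/\epsilon$. Since also $\|v-tv_0\|_2\le C\epsilon$, we deduce

$$\|v\|_2^3\le C\big(t^3+\|v-tv_0\|_2^3\big)\le C\epsilon\|v-tv_0\|_2^2.$$

Then (4.10) gives $E(v)\ge(c/\epsilon-C)\|v\|_2^3$, which proves (4.1).

*The remaining cases.* Let $t_k=100^{-k}$ and $\tau^*=130C_1$. Take $\omega\in C_c^\infty(1/4,4)$ with $0\le\omega\le1$ and $\omega=1$ on $[1/2,2]$. We look for $b$ of the form

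$$b(s)=-16C_1s^3+\sum_{k\ge k_0}\tau_kt_k^3\,\omega(s/t_k),\qquad0\le\tau_k\le\tau^*.$$

The constant $K$ can be chosen independently of $k_0$ and $(\tau_k)$. The same is then true of $s_0$, $\varepsilon_0$ and the constants below. We decrease $\varepsilon_0$ when necessary. Consider the weakly compact sets

$$V_k=\{v\text{ feasible}:\|v\|_2\le\varepsilon_0,\ t_k/20\le Gv\le20t_k\text{ in }B^-\}.$$

On $V_k$, the functional $E$ depends only on $\tau_k$, and not on the other coefficients.

*Step 1. Localization.* Let $v$ be feasible with $0<\|v\|_2\le\varepsilon_0$ and $E(v)\le0$. From (4.10), $|b(s)|\le K|s|^3$ and (4.4) we obtain

$$t>0,\qquad\|v-tv_0\|_2\le Ct^{3/2},\qquad t/2\le z\le2t\ \text{ in }B^-.\tag{4.13}$$

If all the terms $\tau_k\omega(z/t_k)$ vanished in $B^-$, then (4.10) would give $E(v)\ge C_1t^3>0$. So one of them does not vanish. For that index, $\tau_k>0$ and $t_k/8<t<8t_k$. In particular $v\in V_k$. If $k_0$ is large, the bounds on $\|v\|_2$ and on $Gv|_{B^-}$ in the definition of $V_k$ are inactive at $v$.

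*Step 2. Choice of the coefficients.* In Steps 3 and 4 we will prove the following assertion.

(∗) *There is $\varepsilon_1>0$ such that, for all large $k$ and all $\tau_k\in[0,\tau^*]$, every minimizer $v$ of $E$ in $V_k$ with $E(v)\le0$ satisfies $\|v\|_p>\varepsilon_1$.*

Assume it for the moment. Let $M_k(\tau)$ be the minimum of $E$ in $V_k$ when $\tau_k=\tau$. The functional $E$ is weakly lower semicontinuous in $v$, and continuous in $\tau$ uniformly on $V_k$. Hence $M_k$ is continuous.

Step 1 shows that $M_k(0)>0$. For large $k$ we have $t_k/2\le Gv_{t_k}\le2t_k$ in $B^-$, so (4.11) gives $M_k(\tau^*)\le(129C_1-\tau^*)t_k^3<0$. Let $\tau_k^0$ be the largest zero of $M_k$.

For $\tau_k=\tau_k^0$, assertion (∗) shows that $E$ has a positive minimum on the weakly compact set $V_k\cap\{\|v\|_p\le\varepsilon_1\}$, unless this set is empty. We choose $\tau_k>\tau_k^0$ so close to $\tau_k^0$ that $E$ remains positive there.

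With these coefficients, Step 1 shows that $E(v)>0$ for every feasible $v\ne0$ with $\|v\|_p$ small. Thus $\bar u$ is a strict $L^p$-weak local solution. On the other hand $M_k(\tau_k)<0$, and the corresponding minimizers satisfy $\|v\|_2\le Ct_k\to0$. Thus $\bar u$ is not an $L^2$-weak local solution.

*Step 3. The multiplier of a minimizer.* Let $v$ be as in (∗). By Step 1, $u_v$ is an $L^2$-weak local solution. It has a multiplier $\mu$ and an adjoint state $\varphi$, with $\|\varphi\|_2\le C$. Since $|z|\le Ct$ and $z>0$ in $B^-$, the lower state constraint is inactive for large $k$. Hence $\mu\ge0$, and $\operatorname{supp}\mu\subset\frac14B^+$. Subtracting the optimality systems, we find

$$\varphi-\bar\varphi=G\mu+\varphi_0,\qquad\varphi_0=G\Big(z-\frac W{\bar\varphi}N'(z)\varphi\Big),\qquad\nu h=T(\bar\varphi)-T(\varphi),$$

with $\|\varphi_0\|_{C^{0,1/2}}\le Ct$.

In $B^+$ we have $h=v$ and $\bar\varphi\le-\kappa-c$. The form of $T$ then gives $|\varphi-\bar\varphi|\le C|v|$ there, and consequently

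$$G\mu\le C(|v|+t),\qquad|\nu v+G\mu+\varphi_0|\le2\kappa\mathbf 1_Z\qquad\text{in }B^+,\tag{4.14}$$

where $Z=\{G\mu\ge c\}$. The first inequality and (4.13) imply $\|\mu\|\le Ct$.

In the whole of $\Omega$ we have $\nu|h|\le G\mu+Ct$. Hence $\|(\nu|h|/t-C)_+\|_2\le C\|\mu\|/t$. As $k\to\infty$, $h/t$ converges in $L^2(\Omega)$ to the unbounded function $v_0$, so the left-hand side stays away from zero. We conclude that

$$ct\le\|\mu\|\le Ct.\tag{4.15}$$

*Step 4. Proof of* (∗). We represent $z$ by a biharmonic potential, as in the regularity theory of [7] and [3].

Let first $n=3$ and $3\le p<\infty$. The weak $L^3$ estimate for the Newtonian potential gives $|Z|\le C\|\mu\|^3\le Ct^3$. Put

$$\tilde z(x)=z(x)-\frac1{8\pi\nu}\int|x-\eta|\,d\mu(\eta).$$

The difference $g_\eta(x)-(4\pi|x-\eta|)^{-1}$ is bounded for $x,\eta\in B^+$. Since $\Delta z=z-v$, (4.14) yields $|\Delta\tilde z|\le Ct+C\mathbf 1_Z$ in $B^+$. Also $|\tilde z|\le Ct$. Therefore, in $\frac12B^+$,

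$$|\nabla\tilde z|\le Ct+C\sup_x\int_Z|x-\eta|^{-2}d\eta\le Ct+C|Z|^{1/3}\le Ct.$$

So $z$ has Lipschitz constant at most $Ct$ there. Using (4.9) and $z(\xi)\le0$, we get for $x\in\operatorname{supp}\mu$

$$c|x-\xi|^{2-3/p}\le\gamma-\bar y(x)=z(x)\le Ct|x-\xi|.$$

If $p=3$, this forces $x=\xi$ for large $k$. Then $\mu$ is a nonzero Dirac mass, and (4.14) gives $v\notin L^3(\Omega)$.

If $p>3$, the support of $\mu$ lies in $\bar B_r(\xi)$, where $r^{1-3/p}=Ct$. By (4.15), $G\mu\ge ct/r$ in this ball. Hence $\|G\mu\|_{L^p(B^+)}\ge ctr^{3/p-1}\ge c$, and (4.14) proves (∗).

Now let $n=2$ and $p=\infty$, and suppose that $\|v\|_\infty\le\varepsilon_1$. By (4.14), $G\mu\le C(\varepsilon_1+t)$ in $B^+$. If $\varepsilon_1$ and $t$ are small, it follows that $\nu v=-G\mu-\varphi_0$ there. Set

$$\Phi=-\frac1{2\pi}\log|x|,\qquad\Phi_2=\frac1{8\pi}|x|^2(1-\log|x|),$$

so that $\Delta\Phi_2=\Phi$. The function $G\mu-\Phi*\mu$ and its Laplacian $G\mu$ are $O(t)$ in $L^2(\Omega)$. Hence this function is $O(t)$ in $C^{0,1/2}(\bar B^+)$. Schauder's estimate then gives $|D^2(z-\nu^{-1}\Phi_2*\mu)|\le Ct$ in $\frac12B^+$. Since $|D^2\Phi_2|\le C(1+\Phi)$ for $|x|\le1$, we obtain

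$$|D^2z|\le C(t+G\mu)\le C(t+\varepsilon_1)\qquad\text{a.e. in }\tfrac12B^+.$$

For small $\varepsilon_1$ and large $k$, the state $\bar y+z$ is therefore strictly concave in $\frac12B^+$. It touches $\gamma$ at one point at most, so $\mu$ is a nonzero Dirac mass. This contradicts the boundedness of $G\mu$. □

## 5. Quadratic growth at the critical exponent.

**Theorem 5.1.** *Let $\Omega$ be the unit ball of $\mathbb R^3$, $\nu,\kappa>0$ and $2\le r<3$. There is a problem* (P), *with coefficients $a_{ij}$ smooth outside the origin, $a(\cdot,0)\in L^r(\Omega)$ and $y_d\in L^\infty(\Omega)$, and there is a control $\bar u\in\mathcal U_{ad}$ with the following properties.*

1. *The state constraint is active only at the origin.*
2. *For some $\varepsilon>0$,*

$$J(u)\ge J(\bar u)+\frac\nu4\|u-\bar u\|_2^2\qquad\forall u\in\mathcal U_{ad}:\ \|u-\bar u\|_3\le\varepsilon.$$

3. *There are feasible controls $u_t\ne\bar u$, converging to $\bar u$ in $L^2(\Omega)$ as $t\searrow0$, such that $J(u_t)\le J(\bar u)-\|u_t-\bar u\|_2^2$.*

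Choose $\alpha\in(9/20,1/2)$ and $q$ with $2-3/r<q<2\alpha$. We use radially anisotropic coefficients, as in Meyers' example [11]:

$$a_{ij}=\tau\delta_{ij}+(1-\tau)\frac{x_ix_j}{|x|^2},\qquad\tau=\frac{\alpha(\alpha+1)}2.$$

In polar coordinates, $-A=\partial_\rho^2+2\rho^{-1}\partial_\rho+\tau\rho^{-2}\Delta_{S^2}$. The components of $\phi(x)=|x|^{\alpha-1}x$ belong to $H^1(\Omega)$ and solve $A\phi_i=0$. We need the following expansion at the origin.

**Lemma 5.2.** *Let $z\in H^1_0(\Omega)$ and $v=Az\in L^2(\Omega)$. There is $\beta\in\mathbb R^3$ with $|\beta|\le C\|v\|_2$ such that, for $|x|\le1/2$,*

$$|z(x)-z(0)-\beta\cdot\phi(x)|\le C\min\big\{|x|^{1/2}\|v\|_2,\ |x|^{3/4}\|v\|_2^{1/2}\|v\|_3^{1/2}\big\}.\tag{5.1}$$

*Proof.* For $\theta\in\{0,1/4\}$, put $n_\theta=\||x|^{-\theta}v\|_2$. Splitting the integral at a radius $\rho$ gives $n_{1/4}\le C\rho^{1/4}\|v\|_3+\rho^{-1/4}\|v\|_2$. Optimizing in $\rho$, we get $n_{1/4}\le C\|v\|_2^{1/2}\|v\|_3^{1/2}$. It thus suffices to bound the left-hand side of (5.1) by $C|x|^{1/2+\theta}n_\theta$. We decompose $z$ and $v$ into spherical harmonics.

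Let $\zeta(\rho)$ and $g(\rho)$ be corresponding coefficients of $z$ and $v$ of degree $0$ or $1$, and put $e=0$ or $e=\alpha$, respectively. Then

$$-\big(\rho^{2+2e}(\rho^{-e}\zeta)'\big)'=\rho^{2+e}g.$$

Integrate from $0$. The constant of integration vanishes because $\zeta$ is bounded. The Cauchy–Schwarz inequality gives $|(\rho^{-e}\zeta)'|\le C\rho^{-1/2-e+\theta}n_\theta$. Since $e<1/2$, the function $\rho^{-e}\zeta$ has a limit $\zeta_0$ at $0$, and

$$|\zeta(\rho)-\zeta_0\rho^e|\le C\rho^{1/2+\theta}n_\theta.$$

Taking $\rho=1$ gives $|\zeta_0|\le C\|v\|_2$. The three limits of degree $1$ define $\beta$.

Let $\hat z$ and $\hat v$ be the parts of degree at least $2$. Test $A\hat z=\hat v$ with $\hat z\omega^{1+\theta}$, where $\omega=(|x|^2+\epsilon)^{-1}$. We use three facts: the coefficient matrix fixes radial vectors; $-\Delta_{S^2}\ge6$ on these modes; and

$$\Delta\omega^{1+\theta}\le2(1+\theta)(1+2\theta)\omega^{2+\theta}\le\tfrac{15}4\omega^{2+\theta}.$$

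They yield

$$\Big(6\tau-\frac{15}8\Big)\int\hat z^2\omega^{2+\theta}dx\le\int|\hat v||\hat z|\omega^{1+\theta}dx.$$

Here $6\tau>15/8$. Applying the Cauchy–Schwarz inequality and letting $\epsilon\to0$, we get $\||x|^{-2-\theta}\hat z\|_2\le Cn_\theta$. The local boundedness estimate [8, Theorem 8.17] in $B_{|x|/2}(x)$ now gives $|\hat z(x)|\le C|x|^{1/2+\theta}n_\theta$. By continuity, the constant term of the expansion is $z(0)$. □

*Proof of Theorem 5.1.* We place almost active points close to the nodal plane of $\phi_1$. They produce a second order cost, an instance of the envelope effect of Kawasaki [10]. This cost can be avoided, but only by controls that are not close to $\bar u$ in $L^3(\Omega)$. Below, $s>0$ is a small parameter, and $C,c$ do not depend on it.

*Step 1. The data.* For $k\ge2$, put $d_k=4^{-k}$ and $\epsilon_k=\frac12d_k^{1/2-\alpha}$. Let $P_k$ consist of the four points

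$$d_k\Big(\epsilon_k,\pm\sqrt{1-\epsilon_k^2},0\Big),\qquad d_k\Big(-\epsilon_k,0,\pm\sqrt{1-\epsilon_k^2}\Big).$$

Since $\sqrt{1-\epsilon_k^2}\ge\epsilon_k$ and $\max\{\beta_1+|\beta_2|,-\beta_1+|\beta_3|\}\ge|\beta|/3$, we have

$$|\phi_1|=\tfrac12d_k^{1/2}\ \text{ on }P_k,\qquad\max_{P_k}\beta\cdot\phi\ge\tfrac16|\beta|d_k^{1/2}\quad\forall\beta\in\mathbb R^3.\tag{5.2}$$

Let $P=\{0\}\cup\bigcup_kP_k$ and $\varrho=\operatorname{dist}(\cdot,P)$. Take a regularized distance $d$, smooth outside $P$, with $\varrho\le d\le C\varrho$ and $|D^jd|\le C\varrho^{1-j}$ for $j=1,2$ [13, Chapter VI, §2]. Define

$$w=|x|+2d^q.$$

Then $w\in H^1(\Omega)$, and $|Aw|\le C\varrho^{q-2}$ outside $P$. This bound belongs to $L^r(\Omega)$, because $(2-q)r<3$ and each dyadic annulus contains a bounded number of points of $P$. As $P$ has zero capacity, $Aw\in L^r(\Omega)$.

Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ in $B_{1/2}(0)$. Put $\gamma=\max_{\bar\Omega}w$, $B=B_{s/2}((s,0,0))$, and

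$$\bar y=(\gamma-w)\chi,\qquad\bar\mu=\frac1s\delta_0,\qquad\bar\varphi=\frac1{4\pi s}\Big(\frac1{|x|}-1\Big),\qquad\bar u=-\frac1\nu T(\bar\varphi).$$

Define $\sigma$ by $\sigma\int_B\bar\varphi\,dx=s^{-1/2-\alpha}$, and set

$$a(x,y)=\bar u(x)-A\bar y(x)+\mathbf 1_B(x)\frac{e^{\sigma(y-\bar y(x))}-1}\sigma,\qquad y_d=\bar y-\mathbf 1_B\bar\varphi.$$

On radial functions $A$ acts as $-\Delta$, so $A^*\bar\varphi=\bar\mu$. Hence $\bar u$ is stationary, its state is $\bar y$, and property 1 holds. For small $s$ we also have $\bar u\le-1$ in $B_{1/2}(0)$.

In the notation of Lemma 2.3, suppose that $\sigma\|z\|_\infty\le1$. Then $|h-Az|\le2|z|\mathbf 1_B$. By (2.1), for small $s$,

$$\tfrac12\|Az\|_2\le\|h\|_2\le2\|Az\|_2,\qquad\tfrac\sigma4z^2\mathbf 1_B\le R\le\sigma z^2\mathbf 1_B.\tag{5.3}$$

*Step 2. Quadratic growth.* Let $u$ be feasible with $\|h\|_3\le\varepsilon$, and put $t=\|Az\|_2$. For small $\varepsilon$, (5.3) applies and $\|z\|_\infty+\|Az\|_3\le C\varepsilon$. Feasibility gives $z(0)\le0$, and $z\le d_k$ on $P_k$. From (5.1) and (5.2) we obtain

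$$|z(0)|\ge\tfrac16|\beta|d_k^{1/2}-d_k-Cd_k^{3/4}(t\varepsilon)^{1/2}.$$

If $\beta\ne0$, choose $k$ with $|\beta|/24<d_k^{1/2}\le|\beta|/12$. Since $|\beta|\le Ct$, we get in all cases

$$|\beta|^2\le288|z(0)|+C\varepsilon^{1/2}t^2.$$

The first bound in (5.1) gives $z^2\le C(z(0)^2+s^{2\alpha}|\beta|^2+st^2)$ in $B$. Consequently

$$\int\bar\varphi R\,dx\le C\big(s^{-1/2-\alpha}\varepsilon+s^{\alpha-1/2}\big)|z(0)|+C\big(s^{\alpha-1/2}\varepsilon^{1/2}+s^{1/2-\alpha}\big)t^2.$$

Take first $s$ and then $\varepsilon$ small. The right-hand side is then at most $|z(0)|/s+\nu t^2/16$. Since $-\int z\,d\bar\mu=|z(0)|/s$ and $t\le2\|h\|_2$, identity (2.5) proves property 2.

*Step 3. Feasible competitors.* For $t>0$ small in terms of $s$, define

$$z_t(x)=\big(t\phi_1(x)-2st^2\big)\chi(2x)-t\sum_{\substack{\eta\in P\\ s^2t^2\le|\eta|\le t^2}}\phi_1(\eta)\,\chi\Big(\frac{8(x-\eta)}{|\eta|}\Big).$$

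Let $u_t$ be the control with state $\bar y+z_t$. The sum has at most $C|\log s|$ terms, and their supports are disjoint. By (5.2), the image of each term under $A$ is bounded in $L^2(\Omega)$, and the sum is bounded in $C^{0,\alpha}(\bar\Omega)$. Thus

$$\|Az_t\|_2^2\le Ct^2|\log s|,\qquad\|z_t\|_{C^{0,\alpha}(\bar\Omega)}\le Ct.\tag{5.4}$$

We claim that $z_t(\eta)\le|\eta|-st^2$ for all $\eta\in P$. If $|\eta|>t^2$, this follows from $t\phi_1(\eta)\le|\eta|$. If $s^2t^2\le|\eta|\le t^2$, then $z_t(\eta)=-2st^2$. If $|\eta|<s^2t^2$, then $t\phi_1(\eta)\le st^2$.

Given $x\in B_{1/2}(0)$, let $\eta\in P$ be a nearest point. Then $w(x)\ge|\eta|-\varrho+2\varrho^q\ge|\eta|+\varrho^q$, and so

$$z_t(x)-w(x)\le-st^2+Ct\varrho^\alpha-\varrho^q\le-st^2+Ct^{q/(q-\alpha)}.$$

The last exponent exceeds $2$ because $\alpha<q<2\alpha$. Hence the upper state constraint holds for small $t$. The lower one holds because $\bar y\ge0$. Therefore $u_t\in\mathcal U_{ad}$.

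*Step 4. Descent.* The increment $h=u_t-\bar u$ is supported in $B_{1/2}(0)$, where $\bar u\le-1$ and $\bar\lambda=-1$. Thus

$$\Theta(u_t)\le2\kappa\int(h-1)_+\,dx\le\kappa\|h\|_2^2.$$

Moreover, $-\int z_t\,d\bar\mu=2t^2$, and $z_t\ge cts^\alpha$ in $B$ for small $t$. From (2.5), (5.3) and (5.4) we conclude that

$$J(u_t)-J(\bar u)+\|u_t-\bar u\|_2^2\le\big(C|\log s|-cs^{\alpha-1/2}\big)t^2.$$

The right-hand side is negative for small $s$, since $\alpha<1/2$. Finally, $u_t\to\bar u$ in $L^2(\Omega)$ by (5.3) and (5.4). □
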